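# Universality of Optimal Vector Quantizers in Multi-Processor Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-processor approximate message passing (MP-AMP), $P$ nodes solve a linear inverse problem by sending quantized messages to a fusion center. Existing analyses assume optimal vector quantizers and model their errors as independent Gaussian noise. We ask whether optimality determines the behavior of the algorithm at all, and prove that it does. Every sequence of codebooks attaining the rate-distortion (RD) function acts, in each node and iteration, as an independent copy of the RD test channel. This holds for deterministic and shared codebooks, for adversarial choices among nearly nearest codewords, and for sub-Gaussian matrices. The resulting state evolution (SE) differs from the lossy SE in the literature. That formula is instead exact for every good lattice quantizer, without dither, until a phase transition beyond which all messages vanish. Finally, one fixed lattice suffices to approach the error of lossless AMP.

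## I. Introduction

### A. Motivation

Consider the linear system
$$\mathbf y=\mathbf A\mathbf x+\mathbf z,\tag{1}$$
where $\mathbf x\in\mathbb R^N$ is to be estimated from $\mathbf A\in\mathbb R^{M\times N}$ and $\mathbf y$. Approximate message passing (AMP) [1] reduces this task to a sequence of scalar denoising problems. Their noise variances $\sigma_t^2$ obey a recursion called state evolution (SE) [2].

When the rows of $\mathbf A$ are stored at $P$ nodes, each iteration requires every node to send a length-$N$ vector to a fusion center. Han et al. [3] proposed compressing these vectors, and Zhu, Baron, and Beirami [4] optimized the coding rates. Their optimization assumes vector quantizers that attain the rate-distortion (RD) function. It also assumes *lossy SE*,
$$\sigma_{t+1}^2=\sigma_Z^2+\frac1\kappa\,\mathrm{mmse}(\sigma_t^2+PD_t).\tag{2}$$
Here $\sigma_Z^2$ is the measurement noise variance, $\kappa=\lim M/N$, and $D_t$ is the distortion per node. The function $\mathrm{mmse}(\tau)$ is the minimum mean squared error (MMSE) of a signal entry in Gaussian noise of variance $\tau$. Zhu et al. support (2) numerically for fine scalar quantizers, and suggest that vector quantizers may need milder conditions.

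A more basic question seems not to have been asked. An optimal vector quantizer is a deterministic map with exponentially many cells, and optimality fixes only its rate and distortion. *Does it matter which optimal quantizer the nodes use?*

There are reasons to think it might. The nodes quantize correlated vectors, possibly with the same codebook, so their errors could reinforce each other. These errors are then fed back through $\mathbf A$. Moreover, the quantizer inputs are only approximately independent and identically distributed (i.i.d.), and a small perturbation of an input can change the codeword completely.

### B. Contribution and organization

Our first contribution (Section III) is that good quantizers applied to correlated sources behave as conditionally independent test channels. Weissman and Ordentlich [5] identified the empirical behavior of a single good code. For several encoders, the Markov lemma of multiterminal source coding [6] gives conditional independence for independently drawn random codebooks, and Shirani and Pradhan [7] showed that such ensembles destroy correlation. Gaussian error models are known for random spherical codes [8] and dithered lattices [9]. Our result needs neither randomness nor independence of the codebooks.

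Our second contribution (Section IV) is a rigorous SE with these quantizers in the loop. Berthier et al. [10] proved SE for non-separable Lipschitz functions. Extensions to non-Gaussian matrices [11], [12] also rely on Lipschitz or polynomial structure. These results do not apply here, and we show that optimal quantizers cannot even be approximated by Lipschitz maps.

Our third contribution (Section V) is to evaluate the SE. Good lattices obey (2) exactly whenever $PD_t<\sigma_t^2$, whereas RD-optimal codebooks obey a different recursion. We also show that a fixed lattice produces fresh errors in every iteration, which the fusion center can average out.

Section II gives background, Section VI revisits an example from [4], and Section VII concludes. Proofs appear in the appendices.

## II. Background

### A. Multi-processor linear system using lossy MP-AMP

The entries of $\mathbf x$ are i.i.d. copies of $X$, where $0<\mathrm{Var}(X)<\infty$, and those of $\mathbf z$ are i.i.d. $\mathcal N(0,\sigma_Z^2)$. The entries of $\sqrt M\mathbf A$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. These three objects are independent. Node $p$ holds $M/P$ rows $\mathbf A^p$ and the measurements $\mathbf y^p$. We let $N\to\infty$ and $M/N\to\kappa\in(0,\infty)$, with $P$ and the number of iterations fixed.

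In iteration $t$, node $p$ uses a *codebook* $\mathcal C_t^p$, a nonempty locally finite subset of $\mathbb R^N$. Codebooks may be deterministic or random. They are independent of $(\mathbf A,\mathbf x,\mathbf z)$, but may coincide with each other.

Starting from $\mathbf x_1=\mathbf 0$, node $p$ computes
$$\mathbf r_t^p=\mathbf y^p-\mathbf A^p\mathbf x_t+\frac1\kappa\sum_{s<t}\omega_{t-1,s}\mathbf r_s^p,\qquad \mathbf f_t^p=\frac1P\mathbf x_t+(\mathbf A^p)^\top\mathbf r_t^p,\tag{3}$$
and sends a codeword $\mathbf u_t^p\in\mathcal C_t^p$. The fusion center computes
$$\mathbf f_{Q,t}=\sum_{p=1}^P\mathbf u_t^p,\qquad \mathbf x_{t+1}=\eta_t(\mathbf f_{Q,1},\dots,\mathbf f_{Q,t}).\tag{4}$$
The denoiser $\eta_t:\mathbb R^t\to\mathbb R$ acts entrywise, is continuous, and grows at most linearly. The Onsager coefficients $\omega_{t,s}$ are specified in Section IV. The algorithm of [3], [4] is *memoryless*: $\eta_t$ uses only its last argument, and only $\omega_t=\omega_{t,t}$ is nonzero.

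Write $d(\mathbf f,\mathcal C)$ for the Euclidean distance from $\mathbf f$ to $\mathcal C$.

**Definition 1 (Admissible run).** A run of (3)–(4) is admissible if
$$\|\mathbf f_t^p-\mathbf u_t^p\|\le d(\mathbf f_t^p,\mathcal C_t^p)+o_{\mathbb P}(\sqrt N)\quad\text{for all }t,p.$$
Subject to this, the codewords may depend arbitrarily on everything, including $\mathbf x$ and all of $\mathbf A$.

Nearest-neighbor encoding is admissible.

**Notation:** We write $\mathbf a\doteq\mathbf b$ if $\|\mathbf a-\mathbf b\|=o_{\mathbb P}(\sqrt N)$. We write $(\mathbf a^1,\dots,\mathbf a^m)\Rightarrow(A^1,\dots,A^m)$ if
$$\frac1N\sum_i\varphi(a_i^1,\dots,a_i^m)\to\mathbb E\varphi(A^1,\dots,A^m)$$
in probability for every continuous $\varphi$ of at most quadratic growth. This is convergence of the empirical law in Wasserstein-2 distance, so it is unaffected by $\doteq$.

### B. Good vector quantizers

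The nominal source at a node is
$$F=X/P+W,\qquad W\sim\mathcal N(0,\sigma^2/P)\text{ independent of }X.\tag{5}$$
Let $R(D)$ be its RD function under squared error, and let $\mathbf f$ have i.i.d. entries distributed as $F$.

**Definition 2 (Good quantizers).**

(a) A sequence of deterministic codebooks is *RD-optimal* at $D\in(0,\mathrm{Var}\,F)$ if
$$\limsup\tfrac1N\log_2|\mathcal C|\le R(D),\qquad \limsup\tfrac1N\mathbb E\,d(\mathbf f,\mathcal C)^2\le D.$$

(b) A sequence of lattices is *good* at $D$ if a vector $\mathbf v$ uniform on the Voronoi cell $\mathcal V$ satisfies
$$\tfrac1N\mathbb E\|\mathbf v\|^2\to D,\qquad \tfrac1N\ln\mathrm{vol}(\mathcal V)\to\tfrac12\ln(2\pi eD).$$

Condition (b) says that the normalized second moment tends to the optimal value $1/(2\pi e)$. Such lattices exist [9]. A *Haar lattice* at $D$ is drawn from the invariant probability measure on lattices of covolume $(2\pi eD)^{N/2}$.

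## III. Joint Behavior of Good Quantizers

### A. Intuition

An optimal codebook has no codewords to spare, so only $e^{o(N)}$ of them are nearly nearest to a typical input. A choice among so few cannot change any empirical average.

Now split off a small independent part of the Gaussian noise in one input. Optimality forces the law of that part given the codeword, even when we also condition on all the other quantizers. Gaussian deconvolution then determines the law of the codeword.

### B. Matched codebooks

Let $\beta>0$, and let $q$ be a probability measure or Lebesgue measure on $\mathbb R$. Put
$$Z(f)=\int e^{-\beta(f-u)^2}q(du),\qquad K(f,u)=\frac{e^{-\beta(f-u)^2}}{Z(f)}.$$
The associated *test channel* maps $f$ to an output $U$ with law $K(f,u)q(du)$. For the source (5), let
$$D=\mathbb E(F-U)^2,\qquad J=-\beta D-\mathbb E\ln Z(F).$$
Note that $c\,e^{-2\beta f^2}\le Z(f)\le C$ for some $c,C>0$. We need two channels.

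- **Additive channel.** With $\beta=1/(2D)$ and $q$ Lebesgue measure, $U=F+\mathcal N(0,D)$ and $J=-\frac12\ln(2\pi eD)$.
- **RD channel.** For $0<D<\mathrm{Var}\,F$, the optimality conditions of RD theory [13] provide $\beta>0$ and a probability measure $q$ whose test channel has distortion $D$ and satisfies
$$J=R(D)\ln2,\qquad \mathbb EK(F,u)\le1\ \text{ for all }u.\tag{6}$$

For $0<\varepsilon<\sigma^2/P$, write $F=F^\circ+\sqrt\varepsilon G$, where $G\sim\mathcal N(0,1)$ is independent of $F^\circ$. Let $\mathbf f^\circ$ have i.i.d. entries distributed as $F^\circ$, and define $k(a,u)=\mathbb EK(a+\sqrt\varepsilon G,u)$.

**Definition 3 (Matched codebooks).** A sequence of codebooks, independent of the source, is *matched* to a test channel if, for all sufficiently small $\varepsilon$,
$$d(\mathbf f,\mathcal C)^2\le ND+o_{\mathbb P}(N),\tag{7}$$
$$\ln\sum_{\mathbf u\in\mathcal C}\prod_{i=1}^Nk(f_i^\circ,u_i)\le NJ+o_{\mathbb P}(N).\tag{8}$$

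Let $v_-\ge0$ be such that $X$ is the sum of a $\mathcal N(0,v_-)$ variable and an independent variable. The value $v_-=0$ is always allowed.

**Lemma 1.**

(a) RD-optimal codebooks are matched to the RD channel.

(b) Good lattices are matched to the additive channel if $PD<\sigma^2+v_-/P$.

(c) Haar lattices are matched to the additive channel if $PD<\sigma^2+\mathbb E[X^2]/P$.

The proof appears in Appendix A. In part (b), the noise in the source serves as the dither, much as in lattice smoothing [14].

### C. Independence of the quantizers

**Theorem 1 (Joint law).** Let $(W^1,\dots,W^m)$ be a centered Gaussian vector with nonsingular covariance, independent of $X$, and let $F^j=X/P+W^j$. Here $X$ may also be constant. Let the rows of $(\mathbf x,\mathbf f^1,\dots,\mathbf f^m)$ be i.i.d. copies of $(X,F^1,\dots,F^m)$, independent of the codebooks. Suppose that $\mathcal C^j$ is matched to a test channel for $F^j$. Let $\mathbf u^j\in\mathcal C^j$ be any random codewords with
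$$\|\mathbf f^j-\mathbf u^j\|\le d(\mathbf f^j,\mathcal C^j)+o_{\mathbb P}(\sqrt N).$$

(a) We have $(\mathbf x,(\mathbf f^j,\mathbf u^j)_j)\Rightarrow(X,(F^j,U^j)_j)$. Given $(X,F^1,\dots,F^m)$, the $U^j$ are independent outputs of the respective test channels.

(b) For every $\gamma_N\to0$, at most $e^{o_{\mathbb P}(N)}$ codewords lie within distance $d(\mathbf f^j,\mathcal C^j)+\gamma_N\sqrt N$ of $\mathbf f^j$.

The proof appears in Appendix B. Nonsingularity cannot be dropped, since identical inputs to one quantizer give identical errors.

**Remark 1.** Let $Q$ be the nearest-neighbor map of any RD-optimal codebook for a standard Gaussian source. For jointly Gaussian inputs with entrywise correlation $c\in(0,1)$, Theorem 1 gives
$$\tfrac1N\|Q(\mathbf f)-Q(\mathbf f')\|^2\to2(1-D)^2(1-c)+2D(1-D).$$
This limit stays positive as $c\to1$. Hence no sequence of maps with bounded Lipschitz constants approximates $Q$ in normalized mean square.

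## IV. State Evolution with Good Quantizers

We define a scalar model recursively, starting from $X_1=0$. For each $p$, let $(W_t^p)_t$ be a centered Gaussian sequence. These sequences are independent of each other and of $X$, with
$$\mathbb E[W_s^pW_t^p]=\frac{\Sigma_{st}}P,\qquad \Sigma_{st}=\sigma_Z^2+\frac1\kappa\mathbb E[(X-X_s)(X-X_t)].\tag{9}$$
Put $\sigma_t^2=\Sigma_{tt}$, $W_t=\sum_pW_t^p$, and $F_t^p=X/P+W_t^p$. Each $F_t^p$ passes through an independent copy of the test channel of iteration $t$, with output $U_t^p$. Then
$$F_{Q,t}=\sum_pU_t^p,\qquad X_{t+1}=\eta_t(F_{Q,1},\dots,F_{Q,t}).$$
We assume that $\Sigma$ is nonsingular, and define the Onsager coefficients by
$$\mathbb E[X_{t+1}W_s]=\sum_{l\le t}\omega_{t,l}\Sigma_{ls},\qquad s\le t.\tag{10}$$

**Theorem 2 (Universal SE).** Suppose that each $\mathcal C_t^p$ is matched to the test channel of iteration $t$ for the source $F_t^p$. Then every admissible run satisfies, for every $t$,
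$$\big(\mathbf x,(\mathbf f_s^p,\mathbf u_s^p)_{s\le t,\,p\le P}\big)\Rightarrow\big(X,(F_s^p,U_s^p)_{s\le t,\,p\le P}\big).\tag{11}$$
In particular, the mean squared error (MSE) $\frac1N\|\mathbf x_{t+1}-\mathbf x\|^2$ converges in probability to $\mathbb E(X_{t+1}-X)^2$.

Appendix C proves this for Gaussian matrices, and Appendix D treats the general case.

**Memoryless denoisers:** Suppose that $X_{t+1}=\eta_t(F_{Q,t})$ is not constant. Given $X$, the sources, and the earlier outputs, the law of $(U_t^p)_p$ has the same null sets as its unconditional law. Thus $X_{t+1}$ has positive conditional variance, and $\Sigma$ is nonsingular. Moreover, the part of $W_s$ orthogonal to $W_t$ is independent of $X_{t+1}$. Hence (10) reduces to the single coefficient
$$\omega_t=\mathbb E[X_{t+1}W_t]/\sigma_t^2.\tag{12}$$

**Remark 2.** The Onsager coefficients may be replaced by consistent estimates. For given codewords, this changes each $\mathbf f_t^p$ by $o_{\mathbb P}(\sqrt N)$, so the codewords still form an admissible run.

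## V. Properties of the State Evolution

### A. Good lattices and their phase transition

Let $v_+$ be such that $\mathbb E\phi(X)\le\mathbb E\phi(\sqrt{v_+}\,G)$ for all convex $\phi$, with $v_+=\infty$ if no such value exists. The Bernoulli Gaussian signal of [4] allows $v_-=0$ and $v_+=1$. A centered Gaussian signal allows $v_-=v_+=\mathrm{Var}(X)$.

**Theorem 3 (Phase transition).** Define $\sigma_t^2$ by (2), starting from $\sigma_1^2=\sigma_Z^2+\mathbb E[X^2]/\kappa$. Let $\eta_t$ be the MMSE denoiser for noise variance $\sigma_t^2+PD_t$, and let $\omega_t$ be the average entry of $\eta_t'(\mathbf f_{Q,t})$, as in [4]. Consider an admissible run with any good lattices at distortions $D_1,D_2,\dots$.

(a) If $PD_s<\sigma_s^2+v_-/P$ for all $s\le t$, then the MSE of $\mathbf x_{t+1}$ converges to $\mathrm{mmse}(\sigma_t^2+PD_t)$.

(b) If this condition holds for $s<t$, but $PD_t>\sigma_t^2+v_+/P$, then $\mathbf u_t^p\doteq\mathbf 0$ for every $p$. The limiting MSE is then at least $\mathrm{Var}(X)$.

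(c) For Haar lattices, both statements hold with $v_-$ and $v_+$ replaced by $\mathbb E[X^2]$.

The proof appears in Appendix E. Thus lossy SE is exact for deterministic quantizers, with no high-resolution approximation. The transition is located exactly for Gaussian signals with any good lattice, and for any signal with Haar lattices.

Zhu et al. [4] observed an apparent transition for scalar quantizers, of which this is a sharp high-dimensional counterpart. A related unit signal-to-noise threshold occurs in undithered lattice channel coding [15].

**Remark 3.** In case (a), a rate of $\frac12\log_2(2+\mathbb E[F^2]/D)+o(1)$ suffices. Indeed, the outputs have squared norm $N(\mathbb E[F^2]+D+o_{\mathbb P}(1))$. Add an independent uniform Voronoi vector to a uniformly chosen lattice point in a ball of that squared radius. The Gaussian entropy bound for the sum gives the stated bound on the number of points.

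### B. RD-optimal codebooks

**Theorem 4 (SE for RD-optimal codebooks).** Consider memoryless MP-AMP with coefficient (12) and any RD-optimal codebooks of rates $R_t$ and distortions $D_t$.

(a) If $\alpha_t=PD_t/\sigma_t^2\le1$, then $R_t=\frac12\log_2(1/\alpha_t)+I(X;F_t^p)$ and
$$F_{Q,t}=(1-\alpha_t)(X+W_t)+\frac{\alpha_t}P\sum_{p=1}^P\widetilde X^p+\sqrt{(1-\alpha_t)PD_t}\,G.\tag{13}$$
Here the $\widetilde X^p$ are drawn independently from the posteriors of $X$ given $F_t^p$, and $G\sim\mathcal N(0,1)$ is independent.

(b) If $X$ is centered Gaussian and $\eta_t$ is the MMSE denoiser, then for every $P$ and $R_t>0$,
$$\sigma_{t+1}^2=\sigma_Z^2+\frac1\kappa\,\mathrm{mmse}\Big(\sigma_t^2+\frac{PD_t}{1-2^{-2R_t}}\Big),\qquad \omega_t=(1-2^{-2R_t})\,\mathbb E\eta_t'(F_{Q,t}).$$

(c) For any $X$, fix $\alpha_t\in(0,1)$ and let $P\to\infty$ after $N\to\infty$. With the MMSE denoisers of the limiting channels, the SE tends to
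$$\sigma_{t+1}^2=\sigma_Z^2+\frac1\kappa\,\mathrm{mmse}\Big(\frac{\sigma_t^2}{1-2^{-2R_t}}\Big),\qquad R_t=\tfrac12\log_2(1/\alpha_t).\tag{14}$$

The proof appears in Appendix F. The posterior samples in (13) are the multi-processor form of an effect known for one encoder [5], [16]. Part (b) shows that, for Gaussian signals, no RD-optimal codebook obeys (2) at any finite rate.

### C. A fixed lattice approaches the lossless MSE

Let $\Psi(\tau)=\sigma_Z^2+\mathrm{mmse}(\tau)/\kappa$. Its largest fixed point $\sigma_\infty^2$ is the limit of lossless SE. Under (2), approaching this limit requires $D_t\to0$, and hence growing rates. However, Theorem 2 says that a reused lattice gives independent errors in every iteration.

Fix $D$, and let the fusion center keep the running average
$$\bar{\mathbf f}_1=\mathbf f_{Q,1},\qquad \bar{\mathbf f}_t=(1-\lambda_t)\bar{\mathbf f}_{t-1}+\lambda_t\mathbf f_{Q,t}.$$
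Put $\tau_1=\sigma_1^2+PD$. For $t\ge2$, put
$$\delta_t=\tau_{t-1}-\Psi(\tau_{t-1}),\qquad \lambda_t=\frac{\delta_t}{\delta_t+PD},\qquad \tau_t=\tau_{t-1}-\lambda_t\delta_t.\tag{15}$$
The estimate is $\mathbf x_{t+1}=\eta_t(\bar{\mathbf f}_t)$, with $\eta_t$ the MMSE denoiser for variance $\tau_t$. By (10), each node's Onsager term is $\mathbb E[\eta_t']/\kappa$ times the same running average of its residuals. Combining past messages in this way follows the idea of long-memory message passing [17].

**Theorem 5 (One lattice suffices).** Let all nodes in all iterations use the same good lattice, with $PD<\sigma_\infty^2$. In every admissible run, the MSE of $\mathbf x_{t+1}$ converges to $\mathrm{mmse}(\tau_t)$, and $\tau_t\downarrow\sigma_\infty^2$. If $\theta=\Psi'(\sigma_\infty^2)<1$, then
$$\mathrm{mmse}(\tau_t)-\mathrm{mmse}(\sigma_\infty^2)\sim\frac{\kappa\theta PD}{(1-\theta)^2\,t}\qquad\text{as }t\to\infty.$$

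The proof appears in Appendix G.

## VI. Case Study

With many nodes, combining (2) with the RD function predicts that quantization multiplies the noise variance by $1+2^{-2R}$. By (14), the true factor is $1/(1-2^{-2R})$. The table compares these factors at four rates from the illustrative sensor network schedule in [4].

| Rate (bits/entry) | 0.1 | 0.6 | 1.0 | 3.1 |
|---|---|---|---|---|
| Factor from (2) | 1.87 | 1.44 | 1.25 | 1.014 |
| Factor from (14) | 7.73 | 1.77 | 1.33 | 1.014 |

The models agree at the high rates of late iterations, but (2) overvalues cheap early iterations.

At a constant rate $R$, dividing (14) by $1-2^{-2R}$ gives lossless SE with measurement rate $\kappa(1-2^{-2R})$ and a rescaled noise variance. In this limit, optimal compression is therefore equivalent to discarding a fraction $2^{-2R}$ of the measurements.

## VII. Conclusion

The behavior of lossy MP-AMP does not depend on which RD-optimal codebooks are used. Below the transition, it does not depend on which good lattices are used either. The two families have different state evolutions, and the recursion in the literature belongs to the lattices.

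Our results keep $P$ and the number of iterations fixed, and give no rate of convergence in $N$. For non-Gaussian signals, we have not determined whether all good lattices agree between the two thresholds of Theorem 3.

## Appendix

We use Talagrand's inequality [18]. It states that a law with relative entropy $H$ with respect to $\mathcal N(\mathbf 0,\tau\mathbf I)$ can be coupled to that Gaussian with mean squared distance at most $2\tau H$. We also use $\|\mathbf A\|=O_{\mathbb P}(1)$.

### A. Proof of Lemma 1

Observe that if $Y_N\ge0$, $Y_N\ge D-o_{\mathbb P}(1)$, and $\limsup\mathbb EY_N\le D$, then $Y_N\to D$ in probability.

**Part (a).** By (6),
$$\mathbb E\sum_{\mathbf u\in\mathcal C}\prod_ik(f_i^\circ,u_i)=\mathbb E\sum_{\mathbf u\in\mathcal C}\prod_iK(f_i,u_i)\le|\mathcal C|\le e^{NJ+o(N)}.$$
Markov's inequality gives (8). Apply it also to the second sum, and keep only the nearest codeword. The law of large numbers for $\ln Z(f_i)$ then gives $d(\mathbf f,\mathcal C)^2/N\ge D-o_{\mathbb P}(1)$. The observation yields (7).

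**Part (b).** Let $\phi_\tau$ be the density of $\mathcal N(\mathbf 0,\tau\mathbf I)$, and put $\Theta_\tau(\mathbf a)=\sum_{\mathbf u\in\mathcal C}\phi_\tau(\mathbf a-\mathbf u)$. If $\mathbf a$ is uniform modulo the lattice, then
$$\mathbb E\Theta_\tau(\mathbf a)=1/\mathrm{vol}(\mathcal V)=e^{NJ+o(N)}.\tag{16}$$
By Definition 2(b), $\mathbf v$ has relative entropy $o(N)$ with respect to $\mathcal N(\mathbf 0,D\mathbf I)$. Hence the two can be coupled with mean squared distance $o(N)$.

For small $\varepsilon$, both $F$ and $F^\circ$ contain an independent $\mathcal N(0,D)$ summand. Replacing this summand by $\mathbf v$ shows that each of $\mathbf f$ and $\mathbf f^\circ$ is within $o_{\mathbb P}(\sqrt N)$ of a vector that is uniform modulo the lattice.

For such a vector $\mathbf a$, the mean of $d(\mathbf a,\mathcal C)^2/N$ tends to $D$. Equation (16) with $\tau=D$ gives the lower bound $D-o_{\mathbb P}(1)$. Since distance is 1-Lipschitz, (7) follows.

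The sum in (8) is $\Theta_\tau(\mathbf f^\circ)$ with $\tau=D+\varepsilon$. Take a uniform $\mathbf a\doteq\mathbf f^\circ$. For every $\gamma>0$,
$$\|\mathbf f^\circ-\mathbf u\|^2\ge\frac{\|\mathbf a-\mathbf u\|^2}{1+\gamma}-\frac{\|\mathbf a-\mathbf f^\circ\|^2}\gamma,$$
and therefore
$$\Theta_\tau(\mathbf f^\circ)\le(1+\gamma)^{N/2}e^{o_{\mathbb P}(N)}\Theta_{(1+\gamma)\tau}(\mathbf a).$$
Use (16) and Markov's inequality, and let $\gamma\to0$.

**Part (c).** We use two facts about Haar lattices of covolume $V$, with $N\ge3$.

- For $h\ge0$, $\mathbb E\sum_{\mathbf u\ne\mathbf 0}h(\mathbf u)=V^{-1}\int h$ [19].
- The lattice misses a Borel set $S$ with probability at most $CV/\mathrm{vol}(S)$, for an absolute constant $C$ [20].

The second fact, applied to the ball of squared radius $N(D+\gamma)$ around $\mathbf f$, gives (7). By the first, the nonzero points contribute $e^{NJ}$ in mean to $\Theta_{D+\varepsilon}(\mathbf f^\circ)$. For the origin,
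$$\frac1N\ln\phi_{D+\varepsilon}(\mathbf f^\circ)\to-\frac12\ln\big(2\pi(D+\varepsilon)\big)-\frac{\mathbb E[F^2]-\varepsilon}{2(D+\varepsilon)}.$$
The hypothesis says that $\mathbb E[F^2]>D$, so this limit is below $J$ for small $\varepsilon$. This proves (8). ∎

### B. Proof of Theorem 1

**Step 1: The lists are short.** By (7), there is a deterministic $\gamma_N\to0$ such that, with probability tending to one, each $\mathbf u^j$ lies in
$$\mathcal L^j=\{\mathbf u\in\mathcal C^j:\|\mathbf f^j-\mathbf u\|^2\le N(D_j+\gamma_N)\}.$$
By the law of large numbers, uniformly over $\mathbf u\in\mathcal L^j$,
$$\prod_iK_j(f_i^j,u_i)\ge e^{NJ_j-o_{\mathbb P}(N)}.\tag{17}$$
Sum the left side over $\mathcal C^j$. Its conditional mean, given $\mathbf f^\circ$ and the codebook, is the sum in (8). Markov's inequality gives $|\mathcal L^j|\le e^{o_{\mathbb P}(N)}$. Since $\gamma_N$ may tend to zero arbitrarily slowly, this proves (b).

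**Step 2: Isolating independent noise.** Fix $j$, and drop it from $K,k,Z,q,\beta,J$. Take $\varepsilon$ small, and in particular below the conditional variance of $W^j$ given the other $W^l$. After enlarging the probability space, we can write $\mathbf f^j=\mathbf f^\circ+\sqrt\varepsilon\,\mathbf g$. Here $\mathbf g$ is standard Gaussian and independent of
$$\mathcal G=\sigma\big(\text{codebooks},\ \mathbf x,\ \mathbf f^\circ,\ (\mathbf f^l)_{l\ne j}\big).$$
The lists $\mathcal L^l$, $l\ne j$, are $\mathcal G$-measurable.

Put $\zeta_i=(x_i,f_i^\circ,(f_i^l,u_i^l)_{l\ne j})$. The empirical laws of $(\zeta_i,g_i,u_i^j)$ have second moments bounded in probability. Thus every subsequence has a further subsequence along which they converge in distribution, for the weak topology, to a random law $\mu$. Denote its coordinates by $(\zeta,G,U)$, and the $f^\circ$-component of $\zeta$ by $a$.

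**Step 3: The backward channel.** For bounded continuous $\varphi$, define
$$\Lambda_\varphi(\zeta,u)=\ln\frac{\mathbb E_G\big[K(a+\sqrt\varepsilon G,u)\,e^{\varphi(\zeta,G,u)}\big]}{k(a,u)},$$
where $\mathbb E_G$ integrates a standard Gaussian. This function is bounded. For small $\varepsilon$, it is continuous by dominated convergence, since $K(f,u)\le Ce^{2\beta f^2}$. Consider
$$S=\sum_{(\mathbf u^l\in\mathcal L^l)_{l\ne j}}\ \sum_{\mathbf u\in\mathcal C^j}\ \prod_iK(f_i^j,u_i)\,e^{\varphi(\zeta_i,g_i,u_i)-\Lambda_\varphi(\zeta_i,u_i)},$$
where $\zeta_i$ is formed from the summation variables. By the definition of $\Lambda_\varphi$, Step 1, and (8),
$$\mathbb E[S\mid\mathcal G]=\prod_{l\ne j}|\mathcal L^l|\sum_{\mathbf u\in\mathcal C^j}\prod_ik(f_i^\circ,u_i)\le e^{NJ+o_{\mathbb P}(N)}.$$
Apply Markov's inequality, keep the term of the actual codewords, and use (17). The empirical mean of $\varphi-\Lambda_\varphi$ is then at most $o_{\mathbb P}(1)$. Hence $\int(\varphi-\Lambda_\varphi)\,d\mu\le0$ almost surely.

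Replace $\varphi$ by $\pm\varphi/n$, multiply by $n$, and let $n\to\infty$. We obtain
$$\int\varphi\,d\mu=\int\frac{\mathbb E_G[K(a+\sqrt\varepsilon G,u)\varphi(\zeta,G,u)]}{k(a,u)}\,d\mu.$$
Apply this to a countable determining family of functions. Almost surely, under $\mu$, the law of $G$ given $(\zeta,U)$ has density
$$g\mapsto K(a+\sqrt\varepsilon g,U)/k(a,U)\tag{18}$$
with respect to $\mathcal N(0,1)$.

Repeat the argument with $\varphi$ independent of $u$, omitting both $K$ and the sum over $\mathcal C^j$. This shows that the law of $G$ given $\zeta$ alone is $\mathcal N(0,1)$.

**Step 4: Deconvolution.** Averaging (18) over $U$ given $\zeta$ must therefore give one. With $m_\zeta(du)=\mu(du\mid\zeta)/k(a,u)$, this says that, for almost every $\zeta$,
$$\int e^{-\beta(f-u)^2}m_\zeta(du)=\int e^{-\beta(f-u)^2}q(du)\quad\text{for almost every }f.$$
Thus $e^{-\beta u^2}m_\zeta(du)$ and $e^{-\beta u^2}q(du)$ have two-sided Laplace transforms that are finite and equal almost everywhere. By convexity and continuity this holds everywhere, so $m_\zeta=q$.

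Together with (18), this shows that $U$ given $(\zeta,G)$ has law $K(F^j,u)q(du)$. The conclusion holds for every $j$, and the sources have the correct marginal law. Hence every subsequential limit is the law in (a).

Finally, $\frac1N\|\mathbf f^j-\mathbf u^j\|^2\le D_j+o_{\mathbb P}(1)$, and $D_j$ is the corresponding moment of the limit. The second moments of the sources also converge. Weak convergence therefore improves to $\Rightarrow$. ∎

### C. Proof of Theorem 2 for Gaussian matrices

Call a sequence of random vectors *flat* if its norm is $O_{\mathbb P}(\sqrt N)$ and, for every $n=o(N)$, its $n$ entries of largest magnitude have norm $o_{\mathbb P}(\sqrt N)$. Equivalently, for each $\delta>0$, its empirical law lies with probability at least $1-\delta$ in a fixed family with uniformly integrable second moments. Convergence in the sense of $\Rightarrow$ implies flatness. A flat vector whose empirical law tends weakly to the point mass at zero is $\doteq\mathbf 0$.

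We prove the following by induction on $t$.

- **(P1)** Equation (11) holds.
- **(P2)** The conclusion of Theorem 1(b) holds for each $\mathbf f_s^p$, $s\le t$.
- **(P3)** Each $\mathbf r_s^p$, $s\le t$, is flat.

Assume these through iteration $t-1$. Let $\mathbf e_s=\mathbf x-\mathbf x_s$, and let $\mathcal F_0$ be generated by $\mathbf x$, $\mathbf z$, and the codebooks.

Order $\mathcal C_s^p$ by distance from $\mathbf f_s^p$, breaking ties lexicographically. Call the position of $\mathbf u_s^p$ its *rank*. By (P2), the vector of ranks for $s<t$ lies, with probability tending to one, in a deterministic set of size $m_N=e^{o(N)}$.

**Step 1: Gaussian representation.** We use the conditioning method of [2], [21], in a Gram–Schmidt form similar to [22]. First fix the ranks. Then each codeword is a function of previously computed vectors. A rank exceeding the codebook size is read as rank one.

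Let $\mathbf v_1,\dots,\mathbf v_t$ be the Gram–Schmidt basis of $\mathbf e_1,\dots,\mathbf e_t$. For a node $p$, which we suppress, let $\mathbf o_1,\dots,\mathbf o_t$ be that of $\mathbf r_1,\dots,\mathbf r_t$. If a vector lies in the previous span, extend the basis by a fixed rule. Define
$$\mathbf g_s=\sqrt M\Big(\mathbf I-\sum_{l<s}\mathbf o_l\mathbf o_l^\top\Big)\mathbf A\mathbf v_s+\sum_{l<s}\xi_{sl}\mathbf o_l,$$
$$\mathbf h_s=\sqrt M\Big(\mathbf I-\sum_{l\le s}\mathbf v_l\mathbf v_l^\top\Big)\mathbf A^\top\mathbf o_s+\sum_{l\le s}\xi'_{sl}\mathbf v_l,$$
where the $\xi,\xi'$ are auxiliary independent standard Gaussians.

Reveal $\mathbf A\mathbf v_s$ and then $\mathbf A^\top\mathbf o_s$, at all nodes, for $s=1,2,\dots$. At each stage, the unexplored block of each matrix is conditionally i.i.d. Gaussian. Hence the collection $\Gamma$ of all $\mathbf g_s^p,\mathbf h_s^p$ is standard Gaussian and independent of $\mathcal F_0$.

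Furthermore, $\sqrt M\langle\mathbf o_s,\mathbf A\mathbf v_l\rangle$ equals $\langle\mathbf h_s,\mathbf v_l\rangle$ when $s<l$, and equals $\langle\mathbf o_s,\mathbf g_l\rangle$ when $s\ge l$. In either case, the other inner product is an auxiliary Gaussian. Therefore,
$$\sqrt M\mathbf A\mathbf e_t=\sum_{s\le t}\langle\mathbf v_s,\mathbf e_t\rangle\mathbf g_s+\sum_{s<t}\langle\mathbf h_s,\mathbf e_t\rangle\mathbf o_s+O_{\mathbb P}(\|\mathbf e_t\|),\tag{19}$$
$$\sqrt M\mathbf A^\top\mathbf r_t=\sum_{s\le t}\langle\mathbf o_s,\mathbf r_t\rangle\mathbf h_s+\sum_{s\le t}\langle\mathbf g_s,\mathbf r_t\rangle\mathbf v_s+O_{\mathbb P}(\|\mathbf r_t\|).\tag{20}$$
We use the same auxiliary variables for all ranks, so these bounds also hold for the actual run.

Now insert the actual ranks, using a default value on the exceptional event. By a union bound, the law of $\Gamma$ given $\mathcal F_0$ has density at most $m_N$ relative to the standard Gaussian. Talagrand's inequality gives
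$$\Gamma\doteq\Gamma^*,\qquad\Gamma^*\text{ standard Gaussian and independent of }\mathcal F_0.\tag{21}$$

**Step 2: Induction.** Let $L$ be the lower Cholesky factor of $\Sigma/P$, and put $c_{ls}=\langle\mathbf v_s,\mathbf e_l\rangle/\sqrt M$. We add to the induction the statements
$$\mathbf r_l\doteq\mathbf z+\sum_{s\le l}c_{ls}\mathbf g_s,\qquad \frac{\langle\mathbf o_s,\mathbf r_l\rangle}{\sqrt M}\to L_{ls},\qquad \mathbf f_l\doteq\frac{\mathbf x}P+\sum_{s\le l}L_{ls}\mathbf h_s.\tag{22}$$
Assume them for $l<t$. By (P1) and (10), for $s<t$,
$$\frac1N\Big\langle\sum_lL_{sl}\mathbf h_l,\mathbf x_t\Big\rangle\to\sum_{l<t}(LL^\top)_{sl}\,\omega_{t-1,l}.$$
Also $\langle\mathbf h_s,\mathbf x\rangle/N\to0$ by (21). Since $L$ is invertible,
$$\frac1N\langle\mathbf h_s,\mathbf e_t\rangle\to-\sum_{l<t}\omega_{t-1,l}L_{ls}.$$
Thus the second sum in (19), divided by $\sqrt M$, is $\doteq-\kappa^{-1}\sum_l\omega_{t-1,l}\mathbf r_l$. It cancels the Onsager term, which proves the first statement of (22) for $l=t$.

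By (21), it follows that
$$\frac{\langle\mathbf r_l,\mathbf r_t\rangle}M=\frac1P\Big(\sigma_Z^2+\frac{\langle\mathbf e_l,\mathbf e_t\rangle}M\Big)+o_{\mathbb P}(1)\to\frac{\Sigma_{lt}}P.$$
Continuity of the Cholesky factor gives the second statement.

Likewise, $\langle\mathbf g_s,\mathbf r_t\rangle/M=c_{ts}/P+o_{\mathbb P}(1)$. Hence the second sum in (20), divided by $\sqrt M$, is $\doteq\mathbf e_t/P$. This gives the third statement.

By (21) and (22), the $Pt$ vectors $\mathbf f_s^p$ are within $o_{\mathbb P}(\sqrt N)$ of sources satisfying the hypotheses of Theorem 1. The actual codewords are nearly nearest to those sources too. Theorem 1 gives (P1) and (P2), and (22) gives (P3). ∎

Note that (22) at iteration $t$, and hence flatness of $\mathbf r_t^p$ and $\mathbf f_t^p$, used only the codewords of earlier iterations.

### D. Proof of Theorem 2 for sub-Gaussian matrices

We again assume (P1)–(P3) through iteration $t-1$. For a matrix $\mathbf B$ and given codewords, consider the recursion
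$$\mathbf r_s^p=\mathbf z^p+\mathbf B^p\mathbf e_s+\frac1\kappa\sum_{l<s}\omega_{s-1,l}\mathbf r_l^p,\qquad \mathbf f_s^p=\frac{\mathbf x-\mathbf e_s}P+(\mathbf B^p)^\top\mathbf r_s^p.\tag{23}$$
For $\mathbf B=\mathbf A$ this is (3).

**Step 1: The next vectors are flat.** Fix $n=o(N)$. Let $I$ index the $n$ largest entries of $\mathbf A\mathbf e_t$ in magnitude, and let $\mathbf B$ be $\mathbf A$ with those rows set to zero.

For $s<t$, both $\mathbf r_s^p$ and $\mathbf A^p\mathbf e_s$ are flat. With the same codewords, (23) therefore changes $\mathbf r_s^p$ and $\mathbf f_s^p$ by $o_{\mathbb P}(\sqrt N)$. By (P2), the ranks of these codewords in the modified recursion are $e^{o_{\mathbb P}(N)}$.

For each fixed $I$ and fixed ranks, the resulting $\mathbf e_t$ is determined by $\mathbf B$ and $\mathcal F_0$. It is thus independent of the deleted rows $\mathbf A_I$. For a fixed unit vector $\mathbf e$, sub-Gaussianity gives
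$$\mathbb E\exp(cM\|\mathbf A_I\mathbf e\|^2)\le2^n$$
for some $c>0$. There are $e^{o(N)}$ choices of $I$ and the ranks. A union bound gives $\|\mathbf A_I\mathbf e_t\|=o_{\mathbb P}(\sqrt N)$, so each $\mathbf r_t^p$ is flat.

Next let $I$ index the $n$ largest entries of $(\mathbf A^p)^\top\mathbf r_t^p$, and set those columns of $\mathbf A$ to zero instead. The vectors $\mathbf e_s$ for $s\le t$ are flat, as are $(\mathbf A^{p'})^\top\mathbf r_s^{p'}$ for $s<t$ and all $p'$. Hence the residuals through iteration $t$, and the messages before it, change by $o_{\mathbb P}(\sqrt N)$. The same union bound, applied to the modified $\mathbf r_t^p$ and the deleted columns, shows that $\mathbf f_t^p$ is flat.

**Step 2: Failure as an optimization problem.** Suppose that (P1) or (P2) fails at $t$. Then there are $\varepsilon,\delta>0$ and $\gamma_N\to0$ such that, along a subsequence, the following *failure* has probability at least $4\delta$. Either the Wasserstein distance in (11) is at least $\varepsilon$, or a count in (P2) is at least $e^{\varepsilon N}$.

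Let $\mathcal T$ be the set of all tuples $(\mathbf r_s^p,\mathbf f_s^p,\mathbf u_s^p)_{s\le t,p}$, with $\mathbf u_s^p\in\mathcal C_s^p$, that meet three conditions:

1. They exhibit this failure.
2. They satisfy $\|\mathbf f_s^p-\mathbf u_s^p\|\le d(\mathbf f_s^p,\mathcal C_s^p)+\gamma_N'\sqrt N$.
3. The empirical laws of $\mathbf r_s^p,\mathbf f_s^p,\mathbf e_s$ lie in a fixed family with uniformly integrable second moments.

Here $\mathbf e_s$ is computed from the codewords by (4). The set $\mathcal T$ depends only on $\mathcal F_0$. By Step 1, we can choose $\gamma_N'\to0$ and the family so that the actual run lies in $\mathcal T$ with probability at least $3\delta$.

For a tuple, sum $\psi(a)=1-e^{-a^2}$ over all entries of the differences between the two sides of (23). Let $H(\mathbf B)$ be $1/N$ times the infimum of this loss over $\mathcal T$, with $H=1$ if $\mathcal T$ is empty. Then $\mathbb P(H(\mathbf A)=0)\ge3\delta$.

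**Step 3: Lindeberg replacement.** We use the method of [23], conditionally on $\mathcal F_0$. Let $\mathbf A_G$ be the Gaussian matrix.

Clip the entries of $\mathbf r_s^p,\mathbf f_s^p,\mathbf e_s$ at $\pm\ln N$, and round them to multiples of $1/\ln N$. By condition 3, this changes $H(\mathbf A)$ and $H(\mathbf A_G)$ by $o_{\mathbb P}(1)$. Only $e^{O(N\ln\ln N)}$ rounded configurations remain. Their minimum normalized loss is therefore within $o(1)$ of
$$\widetilde H(\mathbf B)=-\frac1{N\ln N}\ln\sum_{\text{configurations}}e^{-(\ln N)\,\mathrm{loss}(\mathbf B)}.$$

Each matrix entry occurs in at most $2t$ terms of the loss, with coefficients $O(\ln N)$. Thus the first three derivatives of $\widetilde H$ in that entry are $O((\ln N)^5/N)$.

Let $\chi$ be bounded with three bounded derivatives, and replace the $MN$ entries one at a time. Their first two moments agree, and their third absolute moments are $O(N^{-3/2})$. Taylor's theorem gives
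$$\mathbb E\chi(\widetilde H(\mathbf A))-\mathbb E\chi(\widetilde H(\mathbf A_G))=O\big((\ln N)^5/\sqrt N\big).$$
Hence there are $\varepsilon_N\to0$ such that $\mathbb P(H(\mathbf A_G)<\varepsilon_N)\ge2\delta$ for large $N$ in the subsequence.

**Step 4: Contradiction.** On this event, choose a tuple in $\mathcal T$ with loss below $\varepsilon_NN$. Off the event, choose the nearest-neighbor run for $\mathbf A_G$. The residuals and messages of the chosen tuple are flat. Let $\widehat{\mathbf r}_s^p,\widehat{\mathbf f}_s^p$ solve (23) exactly for $\mathbf A_G$ and the chosen codewords.

Suppose that $\widehat{\mathbf r}_l^p\doteq\mathbf r_l^p$ and $\widehat{\mathbf f}_l^p\doteq\mathbf f_l^p$ for $l<s$. Then this Gaussian run is admissible through $s-1$. By Appendix C, $\widehat{\mathbf r}_s^p$ and $\widehat{\mathbf f}_s^p$ are flat.

The difference $\mathbf r_s^p-\widehat{\mathbf r}_s^p$ is therefore flat. Its empirical law tends to the point mass at zero, because the loss is $o(N)$. Thus $\mathbf r_s^p\doteq\widehat{\mathbf r}_s^p$, and the same argument then gives $\mathbf f_s^p\doteq\widehat{\mathbf f}_s^p$.

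By induction, the Gaussian run is admissible through $t$, so it satisfies (P1) and (P2). These properties are unaffected by $\doteq$. Yet the chosen tuple fails with probability at least $2\delta$, a contradiction. ∎

### E. Proof of Theorem 3

**Part (a).** The Gaussian likelihood decreases in $(X-y)^2$, so the posterior mean of $(X-y)^2$ is at most $\mathbb E(X-y)^2$. Hence $\eta_t$ grows at most linearly. Its derivative is proportional to the posterior variance, and so grows at most quadratically.

By Lemma 1(b), Theorem 2 applies with $F_{Q,t}=X+W_t+\mathcal N(0,PD_t)$. Gaussian integration by parts turns (12) into $\omega_t=\mathbb E\eta_t'(F_{Q,t})$. The empirical coefficient converges to this value by (11). Remark 2 and induction complete the proof.

**Part (b).** First let $\mathbf A$ be Gaussian. By (22), $\mathbf f_t^p\doteq\mathbf f$, where $\mathbf f$ is i.i.d. as in (5). Put
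$$c^2=\frac{\sigma_t^2/P+v_+/P^2}{D_t}<1,$$
and choose $c'\in(c,1)$. Define the nonnegative convex function
$$\Phi(\mathbf a)=\max_{\mathbf u\in\mathcal C_t^p}\big(2\langle\mathbf a,\mathbf u\rangle-c'\|\mathbf u\|^2\big).$$
Every $\mathbf v$ in the Voronoi cell satisfies $2\langle\mathbf v,\mathbf u\rangle\le\|\mathbf u\|^2$. Therefore,
$$\Phi(c\mathbf v+\mathbf b)\le\|\mathbf b\|^2/(c'-c).$$
The coupling in Appendix A shows that $\Phi$ has mean $o(N)$ under $\mathcal N(\mathbf 0,c^2D_t\mathbf I)$. Applying the definition of $v_+$ one coordinate at a time gives $\mathbb E\Phi(\mathbf f)=o(N)$.

Since $\mathbf 0$ is a codeword, admissibility implies
$$\|\mathbf u_t^p\|^2\le2\langle\mathbf f,\mathbf u_t^p\rangle+o_{\mathbb P}(N)\le c'\|\mathbf u_t^p\|^2+o_{\mathbb P}(N).$$
Thus $\mathbf u_t^p\doteq\mathbf 0$, and the MSE tends to $\mathbb E(X-\eta_t(0))^2\ge\mathrm{Var}(X)$. For general $\mathbf A$, use Appendix D with failure defined as $\|\mathbf u_t^p\|\ge\varepsilon\sqrt N$.

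**Part (c).** Below the threshold, use Lemma 1(c). Above it, choose $r$ with $\mathbb E[F^2]<r^2<D_t$. By [19], the expected number of nonzero lattice points within $r\sqrt N$ of $\mathbf f$ is $(r^2/D_t)^{N/2}e^{o(N)}\to0$. So every admissible codeword is zero with probability tending to one. General matrices are handled as in part (b). ∎

### F. Proof of Theorem 4

**Part (a).** Drop the index $t$. Take $\beta=1/(2D)$, and let $q$ be the law of $X/P+\mathcal N(0,\sigma^2/P-D)$. Then $Z/\sqrt{2\pi D}$ is the density of $F$, so $\mathbb EK(F,u)=1$. The test channel is the reverse of $F=U+\mathcal N(0,D)$. It attains the Shannon lower bound $J=h(F)-\frac12\ln(2\pi eD)$, which gives (6) and the stated rate.

To sample $U$ given $F$, first draw the signal $\widetilde X$ from its posterior, and then split the remaining Gaussian noise. This yields
$$U=(1-\alpha)F+\alpha\widetilde X/P+\sqrt{(1-\alpha)D}\,G.$$
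Summing the independent channels over $p$ gives (13).

**Part (b).** For a Gaussian source, the RD channel is $U=cF+\sqrt{cD}\,G$ with $c=1-2^{-2R}$. Hence $F_{Q,t}/c=X+W_t+\mathcal N(0,PD_t/c)$. Theorem 2 and (12) give both formulas.

**Part (c).** Each $\widetilde X^p$ has the law of $X$, and these variables are i.i.d. given $X$. Their pairwise covariance is
$$\mathrm{Var}\big(\mathbb E[\widetilde X^p\mid X]\big)\le\mathrm{Var}\big(\mathbb E[X\mid F_t^p]\big).$$
The signal-to-noise ratio in $F_t^p$ is $O(1/P)$, so this variance and $I(X;F_t^p)$ tend to zero. Hence $\frac1P\sum_p\widetilde X^p\to\mathbb EX$ in mean square.

After centering and dividing by $1-\alpha_t$, channel (13) tends to an additive Gaussian channel of variance $\sigma_t^2/(1-\alpha_t)$. Induction on $t$ gives (14). ∎

### G. Proof of Theorem 5

If $\tau>\sigma_\infty^2$, then $\sigma_\infty^2\le\Psi(\tau)<\tau$. Starting from $\tau_1>\sigma_\infty^2$, recursion (15) therefore gives $\delta_t>0$ and
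$$\sigma_\infty^2\le\Psi(\tau_{t-1})<\tau_t<\tau_{t-1}.$$
The decrements $\delta_t^2/(\delta_t+PD)$ tend to zero. So the limit of $\tau_t$ is a fixed point of $\Psi$, and it must be $\sigma_\infty^2$.

In the scalar model with additive channels, let $\bar F_t$ be the running average and $\bar W_t=\bar F_t-X$. We claim that
$$\mathbb E[\bar W_s\bar W_t]=\tau_t\qquad\text{for }s\le t.$$
This holds for $t=1$. If it holds at $t$, then $\bar F_s-\bar F_t$ is independent of $(X,\bar F_t)$. Thus $X-X_{t+1}$ is orthogonal to every $X_s$, $s\le t+1$, and (9) gives $\Sigma_{s,t+1}=\Psi(\tau_t)$.

The averaging weights sum to one, so $\mathbb E[\bar W_sW_{t+1}]=\Psi(\tau_t)$ for $s\le t$. Writing $\lambda=\lambda_{t+1}$ and $\delta=\delta_{t+1}$, we obtain
$$\mathbb E[\bar W_s\bar W_{t+1}]=\Psi(\tau_t)+(1-\lambda)\delta=\tau_{t+1},$$
$$\mathbb E[\bar W_{t+1}^2]=\Psi(\tau_t)+(1-\lambda)^2\delta+\lambda^2PD=\tau_{t+1}.$$
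This proves the claim.

Each $\eta_t$ is strictly increasing, and each $\bar F_t$ contains fresh noise with positive weight. Hence $\Sigma$ is nonsingular. Also $\sigma_t^2\ge\sigma_\infty^2>PD$, so the lattice is matched in every iteration. Theorem 2 gives the limiting MSE $\mathrm{mmse}(\tau_t)$.

Finally, if $\theta<1$, then $\delta_{t+1}=(1-\theta+o(1))(\tau_t-\sigma_\infty^2)$. By (15),
$$\frac1{\tau_{t+1}-\sigma_\infty^2}-\frac1{\tau_t-\sigma_\infty^2}\to\frac{(1-\theta)^2}{PD}.$$
Summing over $t$ and using $\mathrm{mmse}'(\sigma_\infty^2)=\kappa\theta$ completes the proof. ∎
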